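\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic,natbib}
\newcommand{\x}{\mathbf{x}}\newcommand{\y}{\mathbf{y}}\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}\newcommand{\w}{\mathbf{w}}\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\ze}{\mathbf{0}}\newcommand{\I}{\mathbf{I}}\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}\newcommand{\B}{\mathcal{B}}\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{definition}{Definition}\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}\newtheorem{lem}{Lemma}

\title{Optimal Projection-free Online Continuous Submodular Maximization\\ in $\ell_p$ Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
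\maketitle

\begin{abstract}
We study projection-free online maximization of monotone continuous DR-submodular functions. With $T$ linear optimization steps, the best known dimension-free bound on the $(1-1/e)$-regret is $O(T^{3/4})$. This bound is Euclidean, and it is inherited from the concave case. We ask whether the two problems still have the same rate when decisions are bounded in $\ell_p$ and gradients in the dual norm $\ell_q$, and show that this happens only at $p=2$. For every $1<p<\infty$, the optimal dimension-free regret is $T^{1-1/\kappa}$, where $\kappa=2+\max\{p,q\}$ for the exact regret of monotone concave rewards, and $\kappa=pq$ for the $\alpha$-regret of DR-submodular rewards with any fixed $0<\alpha<1-1/e$. At the ratio $1-1/e$ itself, up to logarithmic factors, $\kappa=pq+\frac{q}{q+1}\max\{0,2-q,3-2p\}$. Our algorithms replace the infeasible projection by a cheaper one-sided oracle. The matching lower bounds hold for randomized algorithms, and include the optimality of the Euclidean $O(T^{3/4})$ bound.
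\end{abstract}

\section{Introduction}
Online continuous submodular maximization (OCSM) models repeated decisions with diminishing returns \citep{chen2018}. In iteration $t=1,\dots,T$, a decision maker plays a point $\x_t$ of a convex set $\K\subseteq\mathbb{R}^n_+$ and earns $f_t(\x_t)$, where the monotone DR-submodular function $f_t$ is unknown beforehand. Even offline, no ratio above $1-1/e$ can be guaranteed efficiently \citep{bian2017}. Performance is therefore measured by the $\alpha$-regret
\[
\Reg_{T,\alpha}=\alpha\max_{\x\in\K}\sum_{t=1}^Tf_t(\x)-\sum_{t=1}^Tf_t(\x_t).
\]

Projection-free algorithms access $\K$ only by maximizing linear functions over it. Using $T$ such steps, the POBGA algorithm of \citet{liao2023} has a $(1-1/e)$-regret of $O(RGT^{3/4})$, where $R$ and $G$ bound the Euclidean norms of decisions and gradients. It passes boosted gradients to the infeasible projection method that \citet{garber2022} designed for concave rewards, and obtains the rate of that method.

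However, an infeasible projection supplies more than OCSM needs. It finds a feasible point that is \emph{close} to an infeasible iterate. Since rewards are monotone and the regret is approximate, a feasible point that \emph{dominates} most of the iterate would be enough. Moreover, the Euclidean norm is not always the appropriate one. Budget constraints and bounded marginal gains suggest measuring decisions in $\ell_p$ with $p<2$, sparse gradients suggest $p>2$, and converting such bounds to Euclidean ones can cost a factor $n^{|1/2-1/p|}$. This leads to the following question. \emph{Is projection-free OCSM as hard as its concave counterpart, or do their rates agree only because the norm is Euclidean?}

In this paper, we show that the rates agree only in the Euclidean case. Let $1<p<\infty$ and $q=p/(p-1)$, and define
\begin{equation}\label{kappa}
\kappa_0=pq,\qquad \kappa_*=pq+\frac{q}{q+1}\max\{0,\,2-q,\,3-2p\},\qquad \kappa_1=2+\max\{p,q\}.
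\end{equation}
With $Q\le T$ linear optimization steps, the optimal dimension-free $\alpha$-regret of OCSM is $\Theta(TQ^{-1/\kappa_0})$ for fixed $0<\alpha<1-1/e$, and $\tilde\Theta(TQ^{-1/\kappa_*})$ for $\alpha=1-1/e$. The optimal exact regret of monotone concave rewards is $\Theta(TQ^{-1/\kappa_1})$. All three exponents equal $4$ at $p=2$, whereas $\kappa_0\le\kappa_*<\kappa_1$ for every other $p$. Our first algorithm uses an oracle that either dominates the iterate or separates it from $\K$. To reach $1-1/e$, we also exploit a term that the usual boosting inequality discards, namely the overlap between the decision and the comparator.

Furthermore, we derive all three lower bounds from one martingale construction. At $p=2$, they settle the dimension-free form of the optimality question raised by \citet{liao2023}: the $T^{3/4}$ rate cannot be improved, even for linear rewards and an arbitrarily small constant ratio.

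\section{Related works}
We review the closest results and the origins of the techniques that we use.

\subsection{OCSM}
After the problem was introduced by \citet{chen2018}, \citet{zhang2019} obtained $O(T^{4/5})$ regret with one gradient per iteration. \citet{zhang2022} developed boosting, which bounds the $(1-1/e)$-regret by the exact regret of linear rewards. POBGA and the general reductions of \citet{pedramfar2024a} and \citet{wan2026} follow this route. \citet{lu2025} extended POBGA to the trade-off $O(TQ^{-1/4})$. For smooth rewards, \citet{pedramfar2024b} obtained $O(T^{2/3})$ regret by running several online linear learners. When these are implemented by perturbed linear optimization, the bound depends on $n$. Theorem~\ref{thm3} shows that some such dependence is unavoidable.

\subsection{Projection-free online learning}
The $O(T^{3/4})$ bound for concave rewards is due to \citet{hazan2012}. Matching lower bounds and oracle trade-offs were established recently \citep{aggarwal2026,sinha2026,weibel2026}. These results concern the exact regret in Euclidean geometry, and do not imply lower bounds on the approximate regret.

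Oracles that return either a separating hyperplane or a dominating point were used by \citet{garber2017} and \citet{hazan2018} to cope with approximate linear optimization. We use domination to reduce the number of exact steps. Our oracle is a one-sided variant of the approximate Carath\'eodory algorithm of \citet{mirrokni2017}, and our first base learner is a $p$-norm algorithm \citep{gentile2003}. Paying for second-order terms with a multiplicative loss is also an established idea \citep{foster2016,harvey2020}; see \citet{mayo2026} for small-loss bounds on $\ell_p$ balls. Our lower bounds borrow the decreasing offsets of \citet{nemirovski1994} and \citet{diakonikolas2020}, as well as the symmetry gap method of \citet{vondrak2013}.

\subsection{Discussions}
Table~\ref{tab} lists the optimal rates for $Q=T$. To the best of our knowledge, dimension-free upper bounds were previously known only in its Euclidean column, and lower bounds of this order only for the exact Euclidean regret. The last row already holds for linear rewards. Hence, when $p\ne2$, an analysis that bounds the $(1-1/e)$-regret by the worst-case exact regret of a linear learner cannot be optimal.

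\begin{table}[t]
\centering
\caption{Optimal dimension-free regret with $T$ linear optimization steps. The middle row is tight up to a factor $O(\log^2T)$, and the other rows up to constants.}\label{tab}
\begin{tabular}{lllllll}
\toprule
Monotone rewards & Ratio & General $p$ & $p=4/3$ & $p=3/2$ & $p=2$ & $p=3$\\
\midrule
DR-submodular & $\alpha<1-1/e$ & $T^{1-1/\kappa_0}$ & $T^{13/16}$ & $T^{7/9}$ & $T^{3/4}$ & $T^{7/9}$\\
DR-submodular & $1-1/e$ & $T^{1-1/\kappa_*}$ & $T^{23/28}$ & $T^{7/9}$ & $T^{3/4}$ & $T^{19/24}$\\
Concave & $1$ & $T^{1-1/\kappa_1}$ & $T^{5/6}$ & $T^{4/5}$ & $T^{3/4}$ & $T^{4/5}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main results}
After the preliminaries, we present one algorithm with two choices of base learner, followed by the lower bounds.

\subsection{Preliminaries}
We frequently use $p+q=pq$ and $(p-1)(q-1)=1$. Inequalities, powers, absolute values, positive parts $(\cdot)_+$, minima $\wedge$ and maxima $\vee$ act on vectors coordinate-wise. Let $\B_r=\{\x\in\mathbb{R}^n_+:\|\x\|_r\le1\}$, let $\I$ denote an indicator, and let $\mathcal{X}\subseteq\mathbb{R}^n_+$ be a box containing $\ze$. The letter $C$ denotes constants that depend only on $p$ and may change from line to line.

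\begin{definition}
A continuously differentiable function $f:\mathcal{X}\to\mathbb{R}$ is monotone if $\nabla f\ge\ze$, and DR-submodular if $\nabla f(\x)\ge\nabla f(\y)$ whenever $\x\le\y$.
\end{definition}
\begin{assumption}\label{a1}
The set $\K\subseteq\mathcal{X}$ is compact and convex, and $\ze\in\K\subseteq R\B_p$. A linear optimization step takes $\bc\in\mathbb{R}^n$ and returns a maximizer of $\ip{\bc}{\cdot}$ over $\K$.
\end{assumption}
\begin{assumption}\label{a2}
The functions $f_t$ are fixed in advance, monotone and DR-submodular, with $f_t(\ze)=0$.
\end{assumption}
\begin{assumption}\label{a3}
At any $\x$ such that $\ze\le\x\le\y$ for some $\y\in\K$, we can query a stochastic gradient $\tilde\nabla f_t(\x)\in G\B_q$ whose conditional expectation given the past is $\nabla f_t(\x)$.
\end{assumption}
\textbf{Remark.} We do not assume smoothness. Apart from the norm, Assumption~\ref{a3} differs from that of \citet{liao2023} in two ways. First, stochastic gradients are non-negative, as is the case for exact gradients and for gradients of sampled monotone functions. Second, points below $\K$ may be queried, which only Theorem~\ref{thm2} uses. By rescaling, we describe and analyze the algorithms for $R=G=1$, so that $0\le f_t\le1$ on $\K$.

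The gain over the concave case comes from the following inequality, in which the quadratic term of Taylor's formula has been absorbed into the linear term.
\begin{lem}\label{lem-scalar}
For every $r>1$ there is $C_r\ge1$ such that, for all $\epsilon\in(0,1]$ and $u,h\in\mathbb{R}$,
\[
\tfrac1r(u+h)_+^r\le\tfrac1ru_+^r+u_+^{r-1}(h+\epsilon|h|)+A_r|h|^r,\qquad\text{where }A_r=C_r\epsilon^{-(r-2)_+}.
\]
\end{lem}
Note that $A_p^{q-1}\le C\epsilon^{-(2-q)_+}$ and $A_q^{p-1}\le C\epsilon^{-(2-p)_+}$. Taking $r=p$ gives our substitute for the infeasible projection.
\begin{lem}\label{lem-oracle}
For $\tilde\y\in\mathbb{R}^n_+$, $\sigma>0$ and $\epsilon\in(0,1/4]$, there is a procedure $\mathcal{O}(\tilde\y,\sigma,\epsilon)$ that uses at most $C\sigma^{-q}\epsilon^{-(2-q)_+}$ linear optimization steps and returns either
\begin{itemize}
\item a cut, i.e., $\bc\in\B_q$ such that $\ip{\bc}{\tilde\y-\y}\ge\sigma$ for all $\y\in\K$, or
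\item a point $\x\in\K$ such that $\|((1-2\epsilon)\tilde\y-\x)_+\|_p\le2p\sigma$.
\end{itemize}
\end{lem}

\subsection{An optimal algorithm for ratios below $1-1/e$}
Algorithm~\ref{alg} keeps the blocks and the boosted gradients of POBGA. It is driven by a base learner that knows nothing about $\K$. The learner maintains a \emph{target} $\tilde\y\ge\ze$ and an \emph{offset} $\tilde\bu\ge\ze$, and updates them whenever it receives a pair of vectors $(\h,\h')$. Before each block, we send it cuts until its target can be dominated. The tolerance grows with the number of cuts. This makes the total cost of the cuts summable, and the resulting error is paid for by the cuts themselves.

\begin{algorithm}[t]
\caption{Boosting with dominating points}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\delta$, slack $\epsilon$, number of blocks $M\le T$, base learner with state $(\tilde\y,\tilde\bu)$
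\STATE Set $S=0$ and $K=\lceil T/M\rceil$, and regard $f_t$ and $\tilde\nabla f_t$ as zero for $t>T$
\FOR{$m=1,\dots,M$}
\WHILE{$\mathcal{O}(\tilde\y,\delta(1+S/M),\epsilon)$ returns a cut $\bc$}
\STATE Send $(-\bc,\ze)$ to the base learner and increase $S$ by one
\ENDWHILE
\STATE Let $\x_m$ be the returned point, and set $\tilde\y_m=\tilde\y$ and $\bu_m=\tilde\bu\wedge\x_m$
\FOR{$t=(m-1)K+1,\dots,mK$}
\STATE Play $\x_m$ and draw $z_t\in[0,1]$ with density $e^{z-1}/(1-1/e)$
\STATE Set $\hat\g_t=(1-1/e)\tilde\nabla f_t(\bu_m+z_t(\x_m-\bu_m))$
\ENDFOR
\STATE Let $\g_m$ and $\g'_m$ be the averages of $\hat\g_t$ and $\I(z_t\ge2/5)\hat\g_t$ over the block
\STATE Send $(\g_m,\g_m')$ to the base learner
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first base learner, called the \emph{power learner}, ignores $\h'$ and keeps $\tilde\bu=\ze$. Starting from $\bm\theta=\ze$, it uses
\[
\bm\theta\leftarrow\bm\theta+\eta\h,\qquad\tilde\y=(1-\epsilon)\bm\theta_+^{q-1},\qquad\eta=(\delta/A_q)^{p-1}.
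\]
\begin{thm}\label{thm1}
Let $\delta\in(0,1]$, $\epsilon\in(0,1/4]$ and $M=\lceil\delta^{-p}\epsilon^{-(2-p)_+}\rceil\le T$. Under Assumptions \ref{a1}--\ref{a3}, Algorithm~\ref{alg} with the power learner uses at most $C\delta^{-pq}\epsilon^{-(2-\min\{p,q\})}$ linear optimization steps and satisfies
\[
\E[\Reg_{T,1-1/e-12\epsilon}]\le CRG\delta T.
\]
If the rewards are concave instead of DR-submodular and we set $z_t=1$, then $\E[\Reg_{T,1}]\le CRG(\delta+\epsilon)T$.
\end{thm}
\textbf{Remark.} Consider a budget $Q\le T$. A constant $\epsilon$ and $\delta=\Theta(Q^{-1/\kappa_0})$ give $O(TQ^{-1/\kappa_0})$ regret at any fixed ratio below $1-1/e$. For concave rewards, $\epsilon=\delta=\Theta(Q^{-1/\kappa_1})$ gives $O(TQ^{-1/\kappa_1})$. In both cases $M\le Q\le T$ for suitable constants. If the resulting $\delta$ exceeds $1/4$, then $Q=O(1)$ and playing $\ze$ already meets the bound.

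\subsection{A nearly optimal algorithm for the ratio $1-1/e$}
At the ratio $1-1/e$, the multiplicative loss must be recovered. The following refinement of the boosting inequality of \citet{zhang2022} provides the means.
\begin{lem}\label{lem-boost}
Let $f$ be monotone and DR-submodular with $f(\ze)=0$. For $\x,\y\in\mathcal{X}$ and $\ze\le\bu\le\x$, let $\g=\int_0^1e^{z-1}\nabla f(\bu+z(\x-\bu))\,dz$, and let $\g'$ be the same integral over $[2/5,1]$. Then
\[
(1-1/e)f(\y)-f(\x)\le\ip{\g}{\y-\x-\bu}+\ip{\g'}{2\bu-\tfrac25(\y\wedge\x)}.
\]
\end{lem}
Thus $\x$ is credited as $\x+\bu$, provided that $\bu$ is a small fraction of the unknown overlap $\y\wedge\x$. Our second base learner, called the \emph{layered learner}, learns this overlap together with $\y$. Set
\[
w_0=\delta^{q/(q+1)},\qquad\psi(w)=w\max\{w,w_0\},\qquad\Phi(w)=\int_0^w\psi(s)^{-(2-p)_+}\,ds,
\]
and let $\Lambda=\{1/2,1/4,\dots,\lambda_0\}$, where $\lambda_0$ is the first term that is at most $\delta n^{-1/p}$. For each coordinate $i$ and each $\lambda\in\Lambda$, the learner keeps a number $w_{i,\lambda}\in[0,1]$, initially zero. It estimates the fraction of the interval $[\lambda,2\lambda]$ that lies below $y_i$. On receiving $(\h,\h')$, the learner replaces $w_{i,\lambda}$ by the solution $w'_{i,\lambda}$ of
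\begin{equation}\label{layer}
\Phi(w'_{i,\lambda})=\operatorname{clip}_{[0,\Phi(1)]}\left[\Phi(w_{i,\lambda})+\delta^{p-1}\left(\frac{h_i-w_{i,\lambda}h'_i/5}{\lambda^{p-1}}-\delta\right)\right].
\end{equation}
Its target and offset are
\[
\tilde\y=\bm\mu-\bm\nu/20,\qquad\tilde\bu=\bm\nu/10,\qquad\text{where }\mu_i=\sum_{\lambda\in\Lambda}\lambda w_{i,\lambda},\quad\nu_i=\sum_{\lambda\in\Lambda}\lambda w_{i,\lambda}^2.
\]
\begin{thm}\label{thm2}
Let $\delta\in(0,1]$, $\epsilon=w_0/80$ and $M=\lceil\delta^{-p}w_0^{-(3-2p)_+}\rceil\le T$. Under Assumptions \ref{a1}--\ref{a3}, Algorithm~\ref{alg} with the layered learner uses at most $C\delta^{-\kappa_*}$ linear optimization steps and satisfies
\[
\E[\Reg_{T,1-1/e}]\le CRG\delta T\log^2(2/\delta).
\]
\end{thm}
\textbf{Remark.} For $Q\le T$, the choice $\delta=\Theta(Q^{-1/\kappa_*})$ gives $\tilde O(TQ^{-1/\kappa_*})$ regret. If more steps are available, choosing $\delta$ so that $M=T$ gives the dimension-free bound $\tilde O(T^{\max\{1/q,1/(2p)\}})$. This is below $\sqrt T$ for every $p<2$, and equals $\tilde O(T^{1/3})$ at $p=3/2$.

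\subsection{Matching lower bounds}
We consider randomized algorithms that know $n,p,T,Q,R,G$ and the assumptions above, and that learn about $\K$ through at most $Q$ linear optimization steps, made at any times. Their decisions must be feasible for every admissible set, every tie-breaking rule of the oracle and every random seed. After playing $\x_t$, they may query exact values and gradients of $f_t$ at points of $R\B_p$. The number of these queries may be any quantity that does not depend on $n$. Computation is unrestricted.
\begin{thm}\label{thm3}
Let $T,Q\ge1$ and $\alpha\in(0,1]$, and let $n$ be sufficiently large. For every such algorithm, each of the following holds on some instance that satisfies Assumptions \ref{a1}--\ref{a3}:
\begin{itemize}
\item[(a)] the rewards are linear, and $\E[\Reg_{T,\alpha}]\ge c_{p,\alpha}RGTQ^{-1/\kappa_0}$;
\item[(b)] $\E[\Reg_{T,1-1/e}]\ge c_pRGTQ^{-1/\kappa_*}$;
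\item[(c)] the rewards are linear, and $\E[\Reg_{T,1}]\ge c_pRGTQ^{-1/\kappa_1}$.
\end{itemize}
The constants are positive and depend only on their subscripts.
\end{thm}
\textbf{Remark.} The three theorems together establish Table~\ref{tab}. Part (a) uses linear rewards, so it applies to POBGA for every value of the smoothness constant. The rewards in part (b) are smooth, but their smoothness constant may grow with $Q$.

\section{Analysis}
This section proves Theorem~\ref{thm1}. All other proofs are given in the appendix.

\subsection{Proof of Theorem~\ref{thm1}}
We begin with facts that hold for both base learners. During a run of cuts, the targets remain bounded while the tolerance increases linearly. A cut requires $\|\tilde\y\|_p\ge\sigma$ because $\ze\in\K$, so every run terminates. Let $S$ now denote the final number of cuts. By Lemma~\ref{lem-oracle} and $q>1$, the number of linear optimization steps is at most
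\begin{equation}\label{cost}
C\delta^{-q}\epsilon^{-(2-q)_+}\Big(M+\sum_{s\ge0}(1+s/M)^{-q}\Big)\le CM\delta^{-q}\epsilon^{-(2-q)_+}.
\end{equation}
Substituting $M$ gives the count in the theorem.

Let $\y$ be a best fixed decision, and let $\bd_m=((1-2\epsilon)\tilde\y_m-\x_m)_+$. Lemma~\ref{lem-oracle} also gives
\begin{equation}\label{account}
\sum_{\text{cuts}}\ip{\bc}{\tilde\y-\y}\ge\sum_{s=0}^{S-1}\delta\Big(1+\frac sM\Big)\ge\frac{\delta S^2}{2M},
\qquad\sum_{m=1}^M\|\bd_m\|_p\le2p\delta(M+S),
\end{equation}
where each cut is paired with the target that produced it. We will eliminate $S$ through
\begin{equation}\label{quad}
D\delta(M+S)-\frac{\delta S^2}{2M}\le\Big(D+\frac{D^2}{2}\Big)\delta M\qquad\text{for all }D\ge0.
\end{equation}

Next, consider the potential $\frac1q\|\bm\theta_+\|_q^q$ of the power learner. We have $\|\h\|_q\le1$ and $A_q\eta^{q-1}=\delta$. By Lemma~\ref{lem-scalar} with $r=q$, an update increases the potential by at most
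\[
\eta\ip{\bm\theta_+^{q-1}}{\h+\epsilon|\h|}+\eta\delta.
\]
For $\h=-\bc$, this inner product equals $-\ip{\bc}{\tilde\y}$. For $\h=\g_m$, it equals $\frac{1+\epsilon}{1-\epsilon}\ip{\g_m}{\tilde\y_m}\le(1+4\epsilon)\ip{\g_m}{\tilde\y_m}$. By Young's inequality, the final potential is at least $\ip{\bm\theta}{\y}-1$. Summing over all $M+S$ updates and dividing by $\eta$, we obtain
\begin{equation}\label{power}
\sum_{m=1}^M\ip{\g_m}{\y}+\sum_{\text{cuts}}\ip{\bc}{\tilde\y-\y}\le(1+4\epsilon)\sum_{m=1}^M\ip{\g_m}{\tilde\y_m}+\frac1\eta+\delta(M+S).
\end{equation}
Here $1/\eta=A_q^{p-1}\delta^{1-p}\le C\delta M$. Since $\epsilon\le1/4$, we also have $(1+4\epsilon)\tilde\y_m\le(1+12\epsilon)(\x_m+\bd_m)$. As $\g_m\in\B_q$, combining \eqref{account}, \eqref{quad} and \eqref{power} yields
\begin{equation}\label{linear}
\sum_{m=1}^M\ip{\g_m}{\y-\x_m}\le12\epsilon\sum_{m=1}^M\ip{\g_m}{\x_m}+C\delta M.
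\end{equation}

Finally, given the history before block $m$, each $\hat\g_t$ in that block has mean $\bar\g_t=\int_0^1e^{z-1}\nabla f_t(z\x_m)\,dz$. Lemma~\ref{lem-boost} with $\bu=\ze$ gives $(1-1/e)f_t(\y)-f_t(\x_m)\le\ip{\bar\g_t}{\y-\x_m}$. Monotonicity gives $\ip{\bar\g_t}{\x_m}\le\int_0^1\ip{\nabla f_t(z\x_m)}{\x_m}\,dz=f_t(\x_m)$. We multiply \eqref{linear} by $K$, take expectations and use $MK\le2T$. Writing $\mathrm{ALG}$ for the total reward, we get
\[
(1-1/e)\sum_{t=1}^Tf_t(\y)\le(1+12\epsilon)\E[\mathrm{ALG}]+C\delta T.
\]
Dividing by $1+12\epsilon$ proves the first regret bound. For concave rewards and $z_t=1$, we instead apply $f_t(\y)-f_t(\x_m)\le\ip{\nabla f_t(\x_m)}{\y-\x_m}$ and $\ip{\g_m}{\x_m}\le1$ in \eqref{linear}, which proves the second bound.

\section{Conclusion and future work}
We have determined the dimension-free regret of projection-free OCSM in every $\ell_p$ geometry with $1<p<\infty$, up to constants below the ratio $1-1/e$ and up to logarithmic factors at that ratio. The rate of POBGA is optimal in the Euclidean case. For every other $p$, OCSM admits a polynomially smaller regret than exact concave maximization.

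Three questions remain. We do not know whether the logarithmic factors in Theorem~\ref{thm2} are needed, or whether a bounded smoothness constant lowers $\kappa_*$. In addition, our lower bounds require a large dimension, and the optimal rates in moderate dimension are not addressed here.

\appendix
\section{Proof of Theorem~\ref{thm2}}
By \eqref{cost}, the number of linear optimization steps is at most $C\delta^{-pq}w_0^{-(3-2p)_+-(2-q)_+}=C\delta^{-\kappa_*}$, since at most one of the two positive parts is nonzero.

Let $\y$ be a best fixed decision, let $U=M+S$ be the number of updates, and let $\ell=\log(2/\delta)$. To an update $(\h,\h')$ received in the state $(\bm\mu,\bm\nu)$, we assign
\[
\Xi=\ip{\h}{\y-\bm\mu}+\ip{|\h|}{2\epsilon\bm\mu-\bm\nu/20}+\tfrac15\ip{\h'}{\bm\nu-\y\wedge\bm\mu}.
\]
We first prove that
\begin{equation}\label{xi}
\sum_{\text{updates}}\Xi\le C\ell\delta U.
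\end{equation}

\paragraph{One layer.} Fix a coordinate and a layer $\lambda$, and drop the coordinate index. Let $y_\lambda=\min\{1,(y/\lambda-1)_+\}$. For an update that moves $w=w_\lambda$ to $w'$, write
\[
b=\frac{h-wh'/5}{\lambda^{p-1}},\qquad a=\frac{|h|}{\lambda^{p-1}},\qquad D=|w'-w|.
\]
Since $0\le h'\le h_+$, we have $|b|\le a$. Rule \eqref{layer} is mirror ascent on $[0,1]$ with the regularizer $\int_0^w\Phi$. If $\mathcal{D}$ denotes its Bregman divergence, the optimality condition for $w'$ gives
\[
\delta^{p-1}(b-\delta)(y_\lambda-w')\le(\Phi(w')-\Phi(w))(y_\lambda-w')\le\mathcal{D}(y_\lambda,w)-\mathcal{D}(y_\lambda,w').
\]
We have $\mathcal{D}(y_\lambda,0)\le\Phi(1)y_\lambda$. Also $\sum w'\ge\sum w$, because the first value of $w$ is zero. Summing over the updates therefore gives
\begin{equation}\label{onelayer}
\sum b(y_\lambda-w)\le\big(\Phi(1)\delta^{1-p}+\delta U\big)y_\lambda+\sum(aD-\delta w).
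\end{equation}
We claim that every update satisfies
\begin{equation}\label{move}
aD-\delta w+2\epsilon aw-aw^2/20\le C\min\{\delta a^q,a\}\,\I(a>\delta/2).
\end{equation}
If $a\le\delta/2$, then $b-\delta<0$, so $D\le w$ and the left side is non-positive. Now let $a>\delta/2$. The left side is at most $2a$, and it remains to bound it by $C\delta a^q$.

We have $|\Phi(w')-\Phi(w)|\le3\delta^{p-1}a$. Suppose that $D>\psi(w)/40$. As $\psi$ is $2$-Lipschitz, $\psi\le42D$ between $w$ and $w'$. Hence $D^{1-(2-p)_+}\le126\delta^{p-1}a$. Since $D\le1$ and $1-(2-p)_+\le p-1$, this implies $D\le C\delta a^{q-1}$. In all cases, then, $D\le\psi(w)/40+C\delta a^{q-1}$. Together with $2\epsilon w\le\psi(w)/40$, we obtain
\[
aD+2\epsilon aw\le a\psi(w)/20+C\delta a^q.
\]
It now suffices to show $a\psi(w)\le aw^2+\delta w+\delta a^q$. This is immediate if $w\ge w_0$ or $aw_0\le\delta$. Otherwise, $a\psi(w)\le aw_0^2(aw_0/\delta)^{q-1}=\delta a^q$ by the choice of $w_0$. This proves \eqref{move}.

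\paragraph{All layers.} The definition of $y_\lambda$ implies
\[
\sum_\lambda\lambda y_\lambda=(y-\lambda_0)_+,\qquad\sum_\lambda\lambda^py_\lambda\le y^p,\qquad\sum_\lambda\lambda w_\lambda y_\lambda\le y\wedge\mu.
\]
Thus the contribution of one coordinate to $\Xi$ is at most
\[
\lambda_0|h|+\sum_\lambda\lambda^p\big(b(y_\lambda-w)+2\epsilon aw-aw^2/20\big).
\]
The first terms add up to $\lambda_0\|\h\|_1\le\delta$ per update. As $\lambda$ varies, $a$ runs through a geometric progression with ratio $2^{p-1}$, and $\lambda^pa^q=|h|^q$. At most $C\ell$ of these values lie in $(\delta/2,\delta^{1-p}]$, and the values $a^{1-q}$ beyond that interval sum to at most $C\delta$. Consequently,
\[
\sum_\lambda\lambda^p\min\{\delta a^q,a\}\,\I(a>\delta/2)\le C\ell\delta|h|^q.
\]
We multiply \eqref{onelayer} and \eqref{move} by $\lambda^p$ and sum over layers and coordinates. Since $\|\y\|_p,\|\h\|_q\le1$, the result is $\sum\Xi\le\Phi(1)\delta^{1-p}+C\ell\delta U$. Splitting the integral at $w_0$ shows $\Phi(1)\le C\ell w_0^{-(3-2p)_+}$. Hence $\Phi(1)\delta^{1-p}\le C\ell\delta M$, and \eqref{xi} follows.

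\paragraph{The regret.} For a cut, $\Xi=\ip{\bc}{\tilde\y-\y+2\epsilon\bm\mu}\ge\ip{\bc}{\tilde\y-\y}$. For the update of block $m$, the inequality $\bm\nu\le\bm\mu$ gives
\[
\x_m+\bd_m\ge\bm\mu-\bm\nu/20-2\epsilon\bm\mu\ge\bm\mu/2.
\]
It follows that $\bm\nu/10-\bd_m\le\bu_m\le\bm\nu/10$ and $\y\wedge\x_m\ge(\y\wedge\bm\mu)/2-\bd_m$. As $\g_m,\g'_m\in\B_q$, we conclude that
\begin{equation}\label{block}
\ip{\g_m}{\y-\x_m-\bu_m}+\ip{\g_m'}{2\bu_m-\tfrac25(\y\wedge\x_m)}\le\Xi+3\|\bd_m\|_p.
\end{equation}
By \eqref{xi}, \eqref{account} and \eqref{quad}, the right sides of \eqref{block} sum to at most $C\ell\delta(M+S)-\delta S^2/(2M)\le C\ell^2\delta M$. The points $\x_m$ and $\bu_m$ are determined before block $m$ starts. By Lemma~\ref{lem-boost}, the expected regret of the block against $\y$ is therefore at most $K$ times the expectation of the left side of \eqref{block}. Since $MK\le2T$, the theorem follows.

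\section{Proof of Theorem~\ref{thm3}}
We first describe a single random coordinate of the hard instance.
\begin{definition}
A \emph{chain} of length $N$ and gap $\Delta$ consists of a filtration $\F_0\subseteq\dots\subseteq\F_N$ on a finite probability space, non-negative $\F_j$-measurable variables $V_j,\Gamma_j$ for $1\le j\le N$, and a non-negative $\F_N$-measurable variable $Y$. They satisfy $\|V_j\|_{L_p},\|Y\|_{L_p},\|\Gamma_j\|_{L_q}\le C$ and
\[
\E[V_j|\F_{j-1}]=\E[Y|\F_{j-1}],\qquad\E[\Gamma_jV_l]\le\E[\Gamma_jY]-\Delta\quad\text{for all }l\le j.
\]
The chain has \emph{level} $v$ if there is an event $B\in\F_0$ such that $\|Y\I_B\|_{L_p}\le Cv$, and $\E[\Gamma_jY\I_B]=v$ and $\E[\Gamma_jY\I_{B^c}]\le4\Delta/3$ for all $j$.
\end{definition}
The variables $V_j$, $\Gamma_j$ and $Y$ will generate the oracle answers, the rewards and the comparator, respectively.
\begin{lem}\label{lem-chain}
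For $0<d\le v\le1/2$, the following chains exist.
\begin{itemize}
\item[(i)] For any $\beta\in(0,1/4]$, a chain with $N\ge d^{-pq}$, $\Delta=(1-\beta)d$ and $\E[\Gamma_jY]=d$ for all $j$.
\item[(ii)] If $p\ge2$, a chain of level $v$ with $N\ge v^{2-q}d^{-p-2}$ and $\Delta=3d/4$.
\item[(iii)] If $p\le2$, a chain of level $v$ with $N\ge v^2d^{-q-2}$ and $\Delta=d/2$.
\end{itemize}
\end{lem}

\paragraph{The instance.} Fix a chain and a variable $Y'\ge0$ with $\E[Y'|\F_N]=Y$ and $\|Y'\|_{L_p}\le C$. In parts (a) and (c), $Y'=Y$. Set $\F_j=\F_N$ and $V_j=Y$ for $N<j\le N+Q$, and set $V_{N+Q+1}=Y'$. Then
\begin{equation}\label{mart}
\E[V_l|\F_j]=\E[Y|\F_j]\qquad\text{whenever }l>j.
\end{equation}
Draw independent samples $\omega_1,\dots,\omega_n$ from the probability space, and let
\[
\bv_j=n^{-1/p}(V_j(\omega_i))_{i\le n},\qquad\g_j=n^{-1/q}(\Gamma_j(\omega_i))_{i\le n},\qquad\y=\bv_{N+Q+1}.
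\]
Below, ``with high probability'' and $o(1)$ refer to $n\to\infty$ with all other parameters fixed, uniformly over algorithms. By the law of large numbers, the norms and inner products of these vectors converge to those of the corresponding variables. For a small $\gamma\in(0,1]$, define
\[
\K=\operatorname{conv}\bigcup_{j=1}^{N+Q+1}\Big(\{\x:\ze\le\x\le\bv_j\}+\frac{\gamma}{j}\B_p\Big).
\]
On a query $\bc$, the oracle returns $\ze$ if $\bc_+=\ze$. Otherwise, it takes the smallest $j$ that maximizes the score $\ip{\bc_+}{\bv_j}+(\gamma/j)\|\bc_+\|_q$. It returns $\bv_j$, restricted to the support of $\bc_+$, plus $(\gamma/j)(\bc_+/\|\bc_+\|_q)^{q-1}$. This is an exact maximizer over $\K$.

Iteration $t$ uses the reward with index $j(t)=\lceil tN/T\rceil$. In parts (a) and (c), reward $j$ is $\ip{\g_j}{\cdot}$.

\paragraph{Each step reveals at most one index.} Keep a counter $J$, initially zero. Increase it by one after every linear optimization step, and replace it by $\max\{J,j(t)\}$ after decision $t$. Thus $J\le N+Q$ throughout. Consider an \emph{ideal run}, in which a step made at counter value $J$ maximizes the score only over $j\le J+1$. We may assume that the algorithm respects its budgets and stays in $R\B_p$ on every transcript.

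Let $\mathcal{G}_j$ be generated by the random seed and by the atoms of $\F_j$ that contain $\omega_1,\dots,\omega_n$. By induction, the ideal run is determined by $\mathcal{G}_j$ for as long as $J\le j$. In particular, both the event that a given step is made at counter value $j$ and its query $\bc$ on that event are $\mathcal{G}_j$-measurable. Given $\mathcal{G}_j$, the samples are independent. For $l>j+1$, equation \eqref{mart} therefore shows that $\ip{\bc_+}{\bv_l-\bv_{j+1}}$ has conditional mean zero and conditional variance
\[
O(n^{-2/p})\|\bc_+\|_2^2\le O(n^{-\min\{1,2/p\}})\|\bc_+\|_q^2,
\]
where the hidden constants do not depend on $n$. Since $\gamma/l<\gamma/(j+1)$, Chebyshev's inequality shows that index $j+1$ has a larger score than index $l$ with high probability whenever $\bc_+\neq\ze$. By a union bound over steps and indices, the real and ideal runs coincide with high probability.

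\paragraph{Most decisions are poor.} Every decision belongs to the convex hull of $\ze$ and the earlier oracle answers. Indeed, this hull is an admissible decision set that is consistent with the transcript. Hence, with high probability, for $j=j(t)$ and the counter value $J$ at decision $t$,
\begin{equation}\label{poor}
\ip{\g_j}{\x_t}\le\E[\Gamma_jY]-\Delta\,\I(J\le j)+C\gamma+o(1).
\end{equation}
Here we used the gap for $l\le j$, and $\E[\Gamma_jV_l]=\E[\Gamma_jY]$ for $l>j$, which follows from \eqref{mart}.

At most $QT/N$ decisions have $J>j(t)$. To see this, mark an integer $l$ if a linear optimization step moves the counter from $l$ to $l+1$. At most $Q$ integers are marked. If $J>j(t)$ at decision $t$, then all integers from $j(t-1)$ to $j(t)$ are marked. Thus $\lceil s\rceil$ is marked for every $s\in((t-1)N/T,tN/T]$. These intervals are disjoint and have length $N/T$, which gives the claim.

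In each part below, we show that with high probability the instance is admissible with $R,G\le C$ and the regret is $\Omega(dT)$. The regret on an admissible instance is always at least $-RGT$. By averaging, for large $n$ some admissible choice of the samples has expected regret $\Omega(dT)$. Rescaling then gives arbitrary $R$ and $G$.

\paragraph{Parts (a) and (c).} For (a), take chain (i) with $\beta=\alpha/4$ and $d=\Theta(Q^{-1/\kappa_0})$ such that $N\ge4Q/\alpha$. The comparator earns $(d-o(1))T$. By \eqref{poor}, the algorithm earns at most $(\alpha d/2+C\gamma+o(1))T$. A sufficiently small $\gamma$ proves the claim.

For (c), take chain (ii) or (iii) with $v=1/2$ and $d=\Theta(Q^{-1/\kappa_1})$ such that $N\ge4Q$. The exact regret is at least $(3\Delta/4-C\gamma-o(1))T$.

\paragraph{Part (b).} If $3/2\le p\le2$, then $\kappa_*=\kappa_0$ and part (a) applies. Otherwise, take $v=d^{1/(q+1)}$ in chain (ii) for $p>2$, or in chain (iii) for $p<3/2$. In these two cases $\kappa_*=p+\frac{3q}{q+1}$ and $\kappa_*=q+\frac{2q}{q+1}$, respectively, so $N\ge d^{-\kappa_*}$. Choose $d=\Theta(Q^{-1/\kappa_*})$ such that $v\le1/2$ and $N\ge4Q$.

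Let $\rho=\Delta/(180v)$, which is at most $1/180$ and of order $v^q$. Add to the probability space an event $H$ of probability $\rho$, independent of $\F_N$, and set $Y'=Y(\I_{B^c}+\I_{B\cap H}/\rho)$. Then $\E[Y'|\F_N]=Y$ and $\|Y'\|_{L_p}\le C+Cv\rho^{-1/q}\le C$.

We next construct rewards that do not reveal $H$. Let $\chi(a)=e^{-a}$ for $a\in[0,1]$, and $\chi(a)=(3-a)_+^2/(4e)$ for $a>1$. This function is convex and continuously differentiable, with $-1\le\chi'\le-\chi\le0$. For $a,b\ge0$, let
\[
W(a,b)=\min\{1,(1+7\rho-b)_+\}\,\chi(a+\min\{b,7\rho\}).
\]
In the ranges $b<7\rho$, $7\rho<b<1+7\rho$ and $b>1+7\rho$, its gradient is respectively
\[
\big(\chi'(a+b),\chi'(a+b)\big),\qquad\big((1+7\rho-b)\chi'(a+7\rho),-\chi(a+7\rho)\big),\qquad(0,0).
\]
Both components lie in $[-1,0]$ and are non-decreasing in $a$ and $b$, also across the boundaries of these ranges. Let $\zeta$ be uniform on $[0,\rho]^2$. Then $\Psi(a,b)=\E[W(\zeta)-W((a,b)+\zeta)]$ is monotone and DR-submodular, vanishes at the origin, and has a Lipschitz gradient with values in $[0,1]^2$. From $\chi(s)\ge(2-s)/e$ and the definition of $W$,
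\begin{equation}\label{psi}
\Psi(s,0)\le1-\frac{2-s-2\rho}{e},\qquad\Psi(a,1)\ge1-9\rho.
\end{equation}
Moreover, $\Psi(a,b)=\Psi(a+b,0)$ in a neighborhood of every point with
\begin{equation}\label{flat}
b\le\rho(a+b+1).
\end{equation}
Indeed, if $a+b\le4$, then $b\le5\rho$ and only the first range is involved. If $a+b>4$, then $a>3$ and the relevant values of $W$ vanish.

For an event $A$, let $\g_j^A$ be the restriction of $\g_j$ to the coordinates with $\omega_i\in A$. Reward $j$ is
\[
F_j(\x)=\ip{\g_j^{B^c}}{\x}+ev\,\Psi(a,b),\qquad a=\frac{\ip{\g_j^{B\setminus H}}{\x}}{v},\qquad b=\frac{\ip{\g_j^{B\cap H}}{\x}}{v}.
\]
It is monotone and DR-submodular on $\mathbb{R}^n_+$, with $F_j(\ze)=0$ and $\ze\le\nabla F_j\le e\g_j$.

In the ideal run, we answer queries about $F_j$ using $\Psi(a+b,0)$ in place of $\Psi(a,b)$. This function is determined by $\mathcal{G}_j$, so the preceding analysis of the ideal run applies. The entire ideal run is independent of the indicators $\I(\omega_i\in H)$. At each of its decisions and query points $\x$, the variable $b-\rho(a+b)$ thus has, given $\mathcal{G}_N$, mean zero and variance $O(n^{-2/q})\|\x\|_2^2=o(1)$. With high probability, \eqref{flat} holds at all these points, and the real and ideal runs again coincide.

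Write $e_j=\E[\Gamma_jY\I_{B^c}]\le4\Delta/3$, so that $\E[\Gamma_jY]=v+e_j$. For $j=j(t)$, inequalities \eqref{poor} and \eqref{psi} give
\begin{align*}
F_j(\x_t)&\le\ip{\g_j}{\x_t}+(e-2+2\rho)v\le(e-1+2\rho)v+e_j-\Delta\,\I(J\le j)+C\gamma+o(1),\\
F_j(\y)&\ge e_j+ev(1-9\rho)-o(1),
\end{align*}
where the second line uses that $b=1+o(1)$ at $\y$. Since $9(e-1)+2<18$, the average $(1-1/e)$-regret is at least
\[
\frac{3\Delta}4-\frac{4\Delta}{3e}-18\rho v-C\gamma-o(1)\ge0.15\Delta-C\gamma-o(1).
\]
A sufficiently small $\gamma$ completes the proof.

\section{Proof of Lemma~\ref{lem-scalar}}
By convexity, the remainder $\frac1r(u+h)_+^r-\frac1ru_+^r-u_+^{r-1}h$ is at most $|h|\cdot|(u+h)_+^{r-1}-u_+^{r-1}|$. For $r\le2$, this is at most $|h|^r$. For $r>2$, it is at most $(r-1)h^2(u_++|h|)^{r-2}$. Let $s=(r-1)2^{r-2}/\epsilon\ge1$. If $u_+\ge s|h|$, the last bound is at most $\epsilon u_+^{r-1}|h|$. Otherwise, it is at most $(r-1)(2s)^{r-2}|h|^r$.

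\section{Proof of Lemma~\ref{lem-oracle}}
If $\|\tilde\y\|_p\ge1+\sigma$, return the cut $(\tilde\y/\|\tilde\y\|_p)^{p-1}$. If $\|\tilde\y\|_p<1+\sigma$ and $\sigma\ge1$, return $\x=\ze$. Neither case needs a linear optimization step.

In the remaining case, $\sigma<1$ and $\|\tilde\y\|_p\le2$. Set $k=\lceil3^qA_p^{q-1}\sigma^{-q}\rceil$, which is within the stated budget, and $\w_0=\ze$. For $j=0,\dots,k-1$, let $\bc_j=(\w_j)_+^{p-1}$ and find a maximizer $\bv_j$ of $\ip{\bc_j}{\cdot}$ over $\K$. If $\ip{\bc_j}{\tilde\y-\bv_j}>\sigma\|\bc_j\|_q$, return the cut $\bc_j/\|\bc_j\|_q$. Otherwise, set
\[
\w_{j+1}=\w_j+\h_j,\qquad\h_j=(1-2\epsilon)\tilde\y-\bv_j.
\]
If no cut is found, return $\x=\frac1k\sum_j\bv_j\in\K$.

To analyze this last case, let $W_j=\|(\w_j)_+\|_p$, so that $\|\bc_j\|_q=W_j^{p-1}$. Since $\tilde\y,\bv_j\ge\ze$, we have $\h_j+\epsilon|\h_j|\le(1-\epsilon)(\tilde\y-\bv_j)$. Also $\|\h_j\|_p\le3$. Lemma~\ref{lem-scalar} with $r=p$ and the failure of the test give
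\[
W_{j+1}^p\le W_j^p+p\sigma W_j^{p-1}+p3^pA_p.
\]
By the choice of $k$, we have $3^pA_p\le k^{p-1}\sigma^p$. Hence $\bar W=\max_{j\le k}W_j$ satisfies $\bar W^p\le pk\sigma\bar W^{p-1}+p(k\sigma)^p$, which forces $\bar W\le2pk\sigma$. The claim follows from $(1-2\epsilon)\tilde\y-\x=\w_k/k$.

\section{Proof of Lemma~\ref{lem-boost}}
Let $\x_z=\bu+z(\x-\bu)$. By monotonicity and concavity along non-negative directions,
\[
f(\y)\le f(\x_z\vee\y)\le f(\x_z)+\ip{\nabla f(\x_z)}{\y-\y\wedge\x_z}.
\]
Substitute this into $\frac{d}{dz}[e^{z-1}f(\x_z)]=e^{z-1}[f(\x_z)+\ip{\nabla f(\x_z)}{\x-\bu}]$ and integrate over $[0,1]$. We obtain
\[
(1-1/e)f(\y)-f(\x)\le\ip{\g}{\y-\x+\bu}-\int_0^1e^{z-1}\ip{\nabla f(\x_z)}{\y\wedge\x_z}\,dz-\frac{f(\bu)}{e}.
\]
Since $\x_z\ge z\x$, the integral is at least $\frac25\ip{\g'}{\y\wedge\x}$. Since $\nabla f(\x_z)\le\nabla f(\bu)$ and $e^{2/5}<3/2$, we have $\g-\g'\le\nabla f(\bu)/(2e)$. Therefore $f(\bu)/e\ge\ip{\nabla f(\bu)}{\bu}/e\ge2\ip{\g-\g'}{\bu}$, and the lemma follows.

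\section{Proof of Lemma~\ref{lem-chain}}
In each construction, the indices are pairs $(m,i)\in[M]\times[k]$ in lexicographic order, so $N=Mk$. The variables $\xi_{m,i}$ are Bernoulli, and are independent of each other and of all other basic variables. The filtration reveals $\xi_{m,i}$ at index $(m,i)$. When their mean is $1/k$ with $k\ge2$, we use
\[
\Pi_{m,i}=\prod_{i'\le i}\frac{1-\xi_{m,i'}}{1-1/k}.
\]
This variable has mean $1$, is at most $4$, and satisfies $\Pi_{m,i}\xi_{m,i'}=0$ for $i'\le i$. We write $\tau=d/v\le1$.

\paragraph{Chain (i).} Let $M=\lceil d^{-p}\rceil$, $k=\lceil d^{-q}\rceil$ and $\E[\xi_{m,i}]=1/k$. Let $Z$ equal each $m\in[M]$ with probability $\beta/M$, and $0$ otherwise. The event $\{Z=m\}$ is revealed at index $(m,1)$. Set
\[
Y=\beta^{-1/p}\I(Z\ne0),\qquad Y_m=\E[Y|\F_{m,1}],\qquad\bar\Gamma_m=dM\beta^{-1/q}\I(Z=m).
\]
Then $\|Y\|_{L_p}=1$, $\|\bar\Gamma_m\|_{L_q}=dM^{1/p}\le2$ and $\E[\bar\Gamma_mY]=\E[\bar\Gamma_mY_m]=d$. For $m'<m$, we have $Y_{m'}\le\beta Y$ on $\{Z=m\}$, so $\E[\bar\Gamma_mY_{m'}]\le\beta d$. Define
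\[
V_{m,i}=Y_m\big(\I(Z\ne m)+k\xi_{m,i}\I(Z=m)\big),\qquad\Gamma_{m,i}=\bar\Gamma_m\Pi_{m,i}.
\]
Averaging $V_{m,i}$ over $\xi_{m,i}$ gives $Y_m$, which verifies the condition on conditional expectations. Also $\|V_{m,i}\|_{L_p}^p\le1+k^{p-1}/M\le C$. Finally, $\E[\Gamma_{m,i}Y]=d$, whereas $\E[\Gamma_{m,i}V_{m',i'}]$ is zero for $m'=m$ and $i'\le i$, and is at most $\beta d$ for $m'<m$.

\paragraph{Chain (ii).} Let $M=\lceil d^{-p}\rceil$, $\pi=v^q\le1/2$, $k=\lceil1/(\tau^2\pi)\rceil$ and $\E[\xi_{m,i}]=\pi$. Let $B\in\F_0$ be an independent event of probability $1/2$. On $B^c$, use $Z$, $Y$, $Y_m$ and $\bar\Gamma_m$ from chain (i) with $\beta=1/4$, and set $V_{m,i}=Y_m$ and $\Gamma_{m,i}=2\bar\Gamma_m$. On $B$, set
\[
Y=v,\qquad V_{m,i}=v\xi_{m,i}/\pi,\qquad\Gamma_{m,i}=2\prod_{i'\le i}L(\xi_{m,i'}),
\]
where $L$ is the likelihood ratio of the Bernoulli law with mean $(1-\tau)\pi$ to that with mean $\pi$. Averaging over $\xi_{m,i}$ again verifies the conditional expectations.

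We have $\E[V_{m,i}^p|B]=v^p\pi^{1-p}=1$. Moreover, $\E[L^2]=1+\tau^2\pi/(1-\pi)$, so the product has second moment at most $e^3$. As $q\le2$, this bounds its $L_q$ norm. The contributions of $B^c$ and $B$ to $\E[\Gamma_{m,i}Y]$ are $d$ and $v$. For $V_{m,i'}$ with $i'\le i$, they are $d$ and $(1-\tau)v=v-d$. For $V_{m',i'}$ with $m'<m$, they are at most $d/4$ and exactly $v$. Hence the gap is $3d/4$ and the level is $v$.

\paragraph{Chain (iii).} Let $M=\lceil\tau^{-2}\rceil$, $k=\lceil d^{-q}\rceil$ and $\E[\xi_{m,i}]=1/k$, and let $B$ be the whole space. Let $r_m\in\{0,1\}$ be independent fair bits, with $r_m$ revealed at index $(m,1)$. Set
\[
Y_m=v\prod_{m'\le m}(1-\tau+2\tau r_{m'}),\qquad V_{m,i}=Y_{m-1}(1-\tau+2\tau r_mk\xi_{m,i}),\qquad\Gamma_{m,i}=\frac{2r_m\Pi_{m,i}}{1+\tau},
\]
and $Y=Y_M$. The sequence $Y_m$ is a martingale, and averaging $V_{m,i}$ over $\xi_{m,i}$ gives $Y_m$.

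Since $p\le2$, we have $\|Y_m\|_{L_p}\le v(1+\tau^2)^{M/2}\le ev$. By independence, $\|V_{m,i}\|_{L_p}\le ev(1+2\tau k^{1/q})\le C$. Also $\Gamma_{m,i}\le8$. Finally, $\E[\Gamma_{m,i}Y]=v$, whereas $\E[\Gamma_{m,i}V_{m',i'}]$ equals $v(1-\tau)/(1+\tau)$ for $m'=m$ and $i'\le i$, and $v/(1+\tau)$ for $m'<m$. Both values are at most $v-d/2$, as required.

\end{document}
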